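# Rank Tests Under Metric Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate ranks are obtained by matching pooled observations to a public grid. Hu, Nguyen, and Rahimian privatize this matching and suggest relating its excess cost to the power of the resulting two-sample test. We determine this relation for two equal cohorts totalling $N$ observations in $[0,1]^d$, with $d$ fixed. An expected excess cost of $\Delta$ per pair guarantees power at Wasserstein separation of order $\sqrt\Delta$, and cost alone guarantees nothing below that order. At smaller separations, mechanisms with almost the same cost can differ exponentially in sample complexity. At a fixed privacy budget, Gumbel matching misses alternatives at distance $\Omega(1/\log N)$. For bounded $\varepsilon$, we show that the optimal separation over all metric-private rank tests is $\Theta\big(\min\{1,(N\varepsilon^2)^{-1/(d+2)}\}\big)$. The lower bound allows a trusted server and an arbitrary test statistic. The ordinary rank-energy test attains the optimal rate once any private ranking is followed by a round of biased swaps, at arbitrarily small additional budget and cost per pair.

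## 1 Introduction

A rank test can be calibrated without knowing the distribution of the data. Minimum cost matching extends this property to several dimensions: the rank of an observation is its partner in a fixed reference grid. The rank-energy test built on these ranks is distribution-free and consistent [6].

Ranks can disclose the observations behind them. Hu, Nguyen, and Rahimian [12] therefore compute them under metric privacy [3], which forces nearby datasets to produce similar output distributions. They bound the excess matching cost of several mechanisms and try the private test on one dataset. In their discussion, they mention relating excess cost to statistical power as a direction for further work.

We take up this question in two parts. Which alternatives must be detected by every mechanism with a given excess cost? And which can be detected by the best mechanism with a given privacy budget?

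Earlier work leaves both parts open. Power guarantees for matching-based ranks assume that the matching is exact [5, 6]. Minimax results for private two-sample testing concern local differential privacy [14, 20], or a server that uses the cohort labels [15]. A private ranking fits neither model, since its server sees all observations together but ignores their labels.

To summarize the results, with separation measured in the Wasserstein distance $W_1$:

- For every mechanism, the probability of missing an alternative $(F,G)$ is asymptotically at most $4d^{3/2}\Delta/W_1(F,G)^2$, where $\Delta$ is the expected excess cost per pair. This is sharp up to a factor depending on $d$.
- To detect every alternative at separation $\rho$ with a fixed budget, Gumbel matching needs $e^{\Omega(1/\rho)}$ observations. Perturbing the points needs $\Omega(\rho^{-2d-2})$.
- Any private ranking can be modified so that $O(\varepsilon^{-2}\rho^{-d-2})$ observations suffice, where $\varepsilon\le1$ is the budget spent on the modification. Its excess cost per pair grows by an arbitrarily small constant.
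- No test based on metric-private ranks improves on this order.

Appendix A discusses related work and the origins of the techniques.

## 2 Problem Setup and Testing Preliminaries

**Samples and ranks.** Let $N=2n$. The dataset $X=(x_i)_{i=1}^N$ consists of independent points of $[0,1]^d$, the first $n$ drawn from $F$ and the rest from $G$. The public grid $Y=(y_j)_{j=1}^N$ lies in the same cube. We assume that its empirical measure $\nu_N$ converges weakly to the uniform law $\nu$, as holds for the Halton grid used in [12]. A permutation $\sigma\in S_N$ gives observation $i$ the rank $y_{\sigma(i)}$. Write

$$
\operatorname{cost}(\sigma)=\sum_i\|x_i-y_{\sigma(i)}\|_2^2,\qquad
\operatorname{OPT}=\min_\sigma\operatorname{cost}(\sigma),\qquad
\operatorname{err}(\sigma)=\operatorname{cost}(\sigma)-\operatorname{OPT}.
$$

**Private symmetric mechanisms.** Let $D(X,X')=\sum_i\|x_i-x_i'\|_2$. A mechanism $M$ with output $\widehat\sigma\in S_N$ is *$\varepsilon D$-private* if

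$$
\Pr[M(X)=\sigma]\le e^{\varepsilon D(X,X')}\Pr[M(X')=\sigma]
$$

for all $X,X',\sigma$. It is *symmetric* if $M(X\circ\tau)$ and $M(X)\circ\tau$ have the same law for all $X$ and $\tau\in S_N$, where $(X\circ\tau)_i=x_{\tau(i)}$. Symmetry is the condition used in [12] to keep the test distribution-free. It makes $\widehat\sigma$ uniform on $S_N$ whenever $F=G$.

**The rank-energy test.** There is a continuous map $\Phi$ from the cube into a Hilbert space with the following two properties [17]:

- $\|\Phi(y)-\Phi(y')\|^2=2\|y-y'\|_2$.
- If $\mu$ is a finite signed measure of total mass zero and $\int\Phi\,d\mu=0$, then $\mu=0$.

Set $c_i=N^{-1/2}$ for $i\le n$ and $c_i=-N^{-1/2}$ otherwise. The statistic of [6, 12] can be written as

$$
T=\|S\|^2,\qquad S=\sum_i c_i\Phi(y_{\widehat\sigma(i)}).
$$

Fix a level $\alpha\in(0,1/2)$. The test rejects when $T$ exceeds its $(1-\alpha)$-quantile under a uniform permutation, and otherwise accepts. The null mean of $T$ is at most $2\sqrt d$, so Markov's inequality gives

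$$
T\le 2\sqrt d/\alpha\quad\text{whenever the test accepts.}\tag{1}
$$

**Separation.** We use $W_1(F,G)=\sup_\psi\int\psi\,d(F-G)$, where $\psi$ ranges over 1-Lipschitz functions. The optimal separation will be of order

$$
\rho_{N,\varepsilon}=\min\big\{1,\,(N\varepsilon^2)^{-1/(d+2)}\big\}.
$$

### 2.1 What Excess Cost Guarantees

If a matching is nearly optimal, most observations can be approximately recovered from their ranks. Two cohorts with the same rank distribution must then be close to each other. The first result quantifies this without any privacy assumption.

**Theorem 1.** *For every mechanism and all $F,G$ on $[0,1]^d$, the rank-energy test satisfies*

$$
W_1(F,G)^2\,\Pr[\text{accept}]\le 4d^{3/2}\,\frac{\mathbb E[\operatorname{err}(\widehat\sigma)]}{N}+o(1)
$$

*as $N\to\infty$. The $o(1)$ term is uniform over $F$, $G$, and the mechanism.*

The square cannot be improved, even among private mechanisms.

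**Proposition 2.** *For every $\varepsilon\ge1$, there are a symmetric $\varepsilon D$-private mechanism and fixed distributions $F,G$ such that*

$$
W_1(F,G)\ge\frac1{12\varepsilon},\qquad
\limsup_{N\to\infty}\frac{\mathbb E[\operatorname{err}(\widehat\sigma)]}{N}\le\frac{C_d}{\varepsilon^2},
$$

*and $\widehat\sigma$ is exactly uniform under $(F,G)$ for every $N$.*

The proofs are in Appendices B.1 and B.2. At a fixed budget, the cost guarantees of [12] do not tend to zero per pair. They therefore leave a range of small separations about which Theorem 1 says nothing, however large $N$ is.

## 3 Ranking Mechanisms

### 3.1 Gumbel Matching and Original Points

We first examine two mechanisms from [12]. *Gumbel matching* adds independent Gumbel noise of scale $2\operatorname{diam}(Y)/\varepsilon$ to the scores $-\|x_i-y_j\|_2^2$ and maximizes the total score. *Original points* adds noise with density proportional to $e^{-\varepsilon\|z\|_2}$ to each observation and matches the noisy points optimally.

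**Theorem 3.** *Fix $d$ and $\varepsilon$. There is $c>0$ such that, for each mechanism below and every $N$, some pair $F,G$ with the stated separation makes the law of $\widehat\sigma$ lie within total variation distance $1/10$ of uniform:*

1. *Gumbel matching: $W_1(F,G)\ge c/\log N$.*
2. *Original points: $W_1(F,G)\ge cN^{-1/(2d+2)}$.*

Against these pairs, every level-$\alpha$ test based on the ranks has power at most $\alpha+1/10$. Gumbel matching fails because its assignment probabilities are analytic in each observation, so they respond exponentially weakly to fine oscillations in $F-G$. The proof is in Appendix B.3.

### 3.2 Biased Swaps

Metric privacy requires the log-probabilities to be Lipschitz, but does not require them to be smooth. We use this freedom to make the ranks respond to a random Lipschitz function that oscillates at many scales.

Fix a budget $\varepsilon_1\in(0,1]$, and let $L\ge0$ be the least integer with $2^{-L}\le\rho_{N,\varepsilon_1}$. For $v\in V_l=2^{-l}\mathbb Z^d\cap[0,1]^d$, define the hat function $h_{l,v}(x)=\prod_{a=1}^d(1-2^l|x_a-v_a|)_+$. Draw independent $\xi_{l,v}$ uniformly from $[-1,1]$ and set

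$$
g=\frac1{14\sqrt d}\sum_{l=0}^L2^{-(L-l)/4}\,2^{-l}\sum_{v\in V_l}\xi_{l,v}h_{l,v}.\tag{2}
$$

Outside the cube, evaluate $g$ at the nearest point of the cube. Every realization is 1-Lipschitz and satisfies $|g|\le1/2$.

Next, fix an integer $K\ge1$ and divide the cube into $K^d$ equal cubes, called *blocks*. In a block $A$ containing $n_A$ grid points, order these points by first coordinate. Pair the highest $\lfloor n_A/2\rfloor$, called *upper*, with the lowest $\lfloor n_A/2\rfloor$, called *lower*, in any fixed way.

Given a base mechanism $M_0$, the server proceeds as follows.

1. Compute $\sigma_0=M_0(X)$.
2. Independently in each block, redistribute the ranks uniformly among the observations holding them.
3. Draw $g$. Independently for each pair of grid points, with current holders $i$ and $i'$, give the upper point to $i$ with probability
$$
\frac12+\frac{\varepsilon_1}{4}\big(g(x_i)-g(x_{i'})\big),
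$$
and otherwise to $i'$. The other holder receives the lower point.

Only the final matching $\widehat\sigma$ is released.

**Theorem 4.** *Let $M_0$ be symmetric and $\varepsilon_0D$-private. The resulting mechanism is symmetric and $(\varepsilon_0+\varepsilon_1)D$-private, and on every dataset in the cube,*

$$
\operatorname{err}(\widehat\sigma)\le\operatorname{err}(\sigma_0)+\frac{Nd}{K}.
$$

*For all $N\ge N_0$ and all $F\ne G$ on the cube, the rank-energy test satisfies*

$$
\Pr[\text{accept}]\le C\left(\frac{\rho_{N,\varepsilon_1}}{W_1(F,G)}\right)^{2/3}.
$$

*Here $C$ depends only on $d,K,\alpha$, and $N_0$ only on $d$, $K$, and the grid sequence.*

The proof is in Appendix B.4. Taking $M_0$ to be Gumbel matching, with $\varepsilon_1$ small and $K$ large, changes its budget and cost per pair as little as desired. Its sample complexity nevertheless falls from exponential to polynomial in the inverse separation.

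## 4 A Lower Bound for Private Ranks

A trusted server could coordinate the ranks in far more elaborate ways, and the analyst could use another statistic. Neither improves the rate.

**Theorem 5.** *For every $d$ there is $c_d>0$ with the following property. Let $N$ be even, $\varepsilon>0$, and $M$ any symmetric $\varepsilon D$-private mechanism. For every level-$\alpha$ test based on $M(X)$, there are $F,G$ with densities between $1/2$ and $3/2$ such that*

$$
W_1(F,G)\ge c_d\,e^{-\varepsilon\sqrt d/4}\rho_{N,\varepsilon}
$$

*and the test has power at most $\alpha+1/10$.*

We divide the cube into $k^d$ cells. In each cell, $F$ favors a randomly chosen half and $G$ favors the other. The pooled distribution remains uniform, so the evidence against the null lies in correlations among observations sharing a cell.

Privacy limits this evidence at two scales. Given the release, an observation's preference between the halves of its cell is only $O(\varepsilon/k)$. Also, two specified observations share a cell with probability $O(k^{-d})$. The observations may be strongly dependent given the release, so we combine these facts in a Fourier expansion over the cohort labels. The evidence remains small when $k^{d+2}\ge N\varepsilon^2$. The complete proof is in Appendix B.5.

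Taking $\varepsilon_1=\min\{1,\varepsilon/2\}$ and $\varepsilon_0=\varepsilon-\varepsilon_1$ in Theorem 4 now shows that, for fixed $d$, bounded $\varepsilon$, and $N\ge N_0$, the smallest separation at which private ranks can guarantee power $0.9$ is $\Theta(\rho_{N,\varepsilon})$.

## 5 Extensions

**Smooth densities.** The same construction is optimal for Hölder alternatives separated in $L^1$. Let $0<s\le1$, and suppose that $F-G$ has a density $\phi$ with $|\phi(x)-\phi(x')|\le\|x-x'\|_2^s$ on the cube. Set

$$
\rho^{(s)}_{N,\varepsilon}=\min\big\{1,\,(N\varepsilon^2)^{-s/(2s+d+2)}\big\}.
$$

**Proposition 6.** *On this class, Theorems 4 and 5 hold with $\|\phi\|_1$ in place of $W_1(F,G)$ and $\rho^{(s)}$ in place of $\rho$. For the upper bound, take the least $L\ge0$ with $2^{-Ls}\le\rho^{(s)}_{N,\varepsilon_1}$.*

The proof is in Appendix B.6.

## 6 Discussion

Excess cost certifies power down to the square root of the cost per pair. Below that scale it is a poor guide to mechanism choice, because an arbitrarily small increase in cost can exponentially reduce the required sample size. A server that needs both a cheap matching and a sensitive test can obtain both.

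The lower bound relies on symmetry. A server that uses the labels could add Laplace noise of scale $2/(N\varepsilon)$ to the Wasserstein distance between the two empirical distributions. For $d\ge3$ and fixed $\varepsilon$, this detects separations of order $N^{-1/d}$ [8], below the limit in Theorem 5.

Our results concern equal cohorts in a fixed dimension, and the constant in Theorem 4 can be large. They do not conflict with the good performance of Gumbel matching in [12] at $N=208$ and $d=60$. The optimal rate when $d$ or $\varepsilon$ grows with $N$ remains open.

## Appendix A. Related Work

### A.1 Ranks and Transport

The closest work is [12], which introduces the private rank test and observes that its null distribution is unchanged. It gives no power guarantee. We also use its description of Gumbel matching conditional on all rows but one.

For exact ranks, Deb and Sen [6] prove consistency, and Deb, Bhattacharya, and Sen [5] analyze local power. Two-sample statistics based on entropic transport maps appear in [18, 19], without privacy constraints.

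Theorem 1 draws on the stability theory of optimal transport, where a small duality gap is converted into a bound on distance [2, 16]. Lemma 7 is an elementary estimate of this kind, adapted to two cohorts and an arbitrary pooled sample.

### A.2 Private and Nonparametric Testing

Minimax rates under local differential privacy are known for two-sample testing [14, 20] and for closely related quadratic functionals [4]. Those lower bounds use the fact that each report is generated by one individual. Theorem 5 has no such structure available. Kim and Schrab [15] allow a trusted server, but privatize a test that uses the labels.

Three ingredients have direct precedents. Reducing a private test to one randomly chosen bit per person is the idea of Acharya, Canonne, Freitag, and Tyagi [1]. Multiscale decompositions were used for Wasserstein testing by Do Ba et al. [7]. Alternatives with independent random signs come from Ingster [13] and Paninski [21]. Our additions are the encoding of a random Lipschitz bit into a nearly unchanged matching, and the two-scale bound of Lemma 10 for a jointly randomized release.

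The contrast in Theorem 3 parallels the distinction between supersmooth and ordinary smooth noise in deconvolution [9].

## Appendix B. Proofs of Results

### B.1 Excess Cost and Power

Let $F_n,G_n$ be the empirical laws of the two cohorts, and let $R_1,R_2$ be the empirical laws of their ranks under $\sigma$.

**Lemma 7.** *For every dataset in the cube and every $\sigma\in S_N$,*

$$
W_1(F_n,G_n)^2\le4d^{3/2}\frac{\operatorname{err}(\sigma)}N+16d^{5/2}W_1(\nu_N,\nu)+4d^2W_1(R_1,R_2).
$$

*Proof.* By duality for the assignment problem, there are numbers $\varphi_i$ such that $U(y)=\max_i(\langle x_i,y\rangle-\varphi_i)$ satisfies

$$
\sum_i\varphi_i+\sum_jU(y_j)=\max_{\tau\in S_N}\sum_i\langle x_i,y_{\tau(i)}\rangle.
$$

The gaps $\Gamma_i=\varphi_i+U(y_{\sigma(i)})-\langle x_i,y_{\sigma(i)}\rangle$ are therefore nonnegative and sum to $\operatorname{err}(\sigma)/2$. The function $U$ is convex and $\sqrt d$-Lipschitz on $\mathbb R^d$, with partial derivatives in $[0,1]$.

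For $h>0$ and a coordinate $a$, define

$$
U_a^+(y)=\frac{U(y+he_a)-U(y)}h,\qquad U_a^-(y)=U_a^+(y-he_a).
$$

Set $Q_a=(U_a^++U_a^-)/2$ and $H_a=(U_a^+-U_a^-)/2\ge0$. At $y=y_{\sigma(i)}$, the definition of $U$ gives $U(y\pm he_a)\ge U(y)-\Gamma_i\pm hx_{ia}$. Hence

$$
|x_{ia}-Q_a(y_{\sigma(i)})|\le H_a(y_{\sigma(i)})+\Gamma_i/h.
$$

Integrating $U_a^+-U_a^-$ over $y_a\in[0,1]$ leaves the difference of two integrals of $U_a^+\in[0,1]$ over intervals of length $h$. Thus $\int H_a\,d\nu\le h/2$. Also, $H_a$ is $(2\sqrt d/h)$-Lipschitz and $Q=(Q_a)_a$ is $(d/h)$-Lipschitz. Passing through the images of $R_1$ and $R_2$ under $Q$ gives

$$
\begin{aligned}
W_1(F_n,G_n)&\le\frac2N\sum_i\|x_i-Q(y_{\sigma(i)})\|_2+\frac dhW_1(R_1,R_2)\\
&\le dh+\frac1h\left(\sqrt d\,\frac{\operatorname{err}(\sigma)}N+4d^{3/2}W_1(\nu_N,\nu)+d\,W_1(R_1,R_2)\right).
\end{aligned}
$$

Minimize over $h$ and square. ∎

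*Proof of Theorem 1.* On acceptance, (1) gives

$$
\Big\|\int\Phi\,d(R_1-R_2)\Big\|^2=\frac{4T}N\le\frac{8\sqrt d}{\alpha N}.
$$

Pairs of probability measures on the cube form a compact set. On this set, the left side is continuous and vanishes only when $R_1=R_2$. Acceptance therefore forces $W_1(R_1,R_2)=o(1)$ uniformly. Since all Wasserstein distances are at most $\sqrt d$,

$$
W_1(F,G)^2\le W_1(F_n,G_n)^2+2\sqrt d\,\big(W_1(F,F_n)+W_1(G,G_n)\big).
$$

Multiply by the indicator of acceptance, apply Lemma 7, and take expectations. The remainder vanishes because $W_1(\nu_N,\nu)\to0$ and $\sup_F\mathbb E\,W_1(F,F_n)\to0$ [8]. ∎

### B.2 Sharpness

**Lemma 8.** *Let $\mathcal V$ be a space of integrable functions on $[0,1]$ that contains the constants and has dimension at most $k$. There is $\chi:[0,1]\to\{\pm1\}$ orthogonal to $\mathcal V$ such that the laws $F,G$ with densities $1\pm\chi(x_1)/2$ on the cube satisfy $W_1(F,G)\ge1/(4(k+1))$.*

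*Proof.* The Hobby–Rice theorem [10] states that any $k$ integrable functions on $[0,1]$ are orthogonal to a sign function with at most $k$ sign changes. Take this function as $\chi$, and let $t_1,\dots,t_r$, with $r\le k+1$, be the lengths of its intervals of constancy. Multiplying $\chi$ by the distance to the nearest interval endpoint gives a 1-Lipschitz function. Its integral against $F-G$ is $\sum_jt_j^2/4\ge1/(4(k+1))$. ∎

*Proof of Proposition 2.* Add independent Laplace noise of rate $\varepsilon/\sqrt d$ to every coordinate. With $k=\lceil\varepsilon\rceil$, round the noisy first coordinate to the nearest of the $k$ points $(j-\frac12)/k$. Call the result $\widetilde x_i$, and return a uniformly chosen optimal matching of these points. This mechanism is symmetric. It is $\varepsilon D$-private because $\|\cdot\|_1\le\sqrt d\|\cdot\|_2$.

The probabilities of the $k$ rounded values are functions of the true first coordinate, and they sum to one. Apply Lemma 8 to their span. Then $W_1(F,G)\ge1/(12\varepsilon)$, and $\widetilde x_i$ has the same law in both cohorts. Hence $\widehat\sigma$ is uniform.

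Optimality for the noisy points and two uses of the triangle inequality give

$$
\sqrt{\operatorname{cost}(\widehat\sigma)}\le\sqrt{\operatorname{OPT}}+2\Big(\sum_i\|\widetilde x_i-x_i\|_2^2\Big)^{1/2}.
$$

Since $(F+G)/2=\nu$, we have $\mathbb E[\operatorname{OPT}]/N\to0$. Finally, $\mathbb E\|\widetilde x_i-x_i\|_2^2=O_d(\varepsilon^{-2})$. ∎

### B.3 Gumbel Matching and Original Points

*Proof of Theorem 3, part 1.* Fix a row $i$. Condition on the data and noise in all other rows, and on every coordinate of $x_i$ except the first, which we call $t$. As in the privacy proof of [12], the choice $j=\widehat\sigma(i)$ determines the rest of the matching by a rule that does not depend on $t$. By the Gumbel-max identity, its law is

$$
p_j(t)=\frac{w_je^{b_jt}}{\sum_{j'}w_{j'}e^{b_{j'}t}},\qquad b_j=\frac{\varepsilon\,y_{j1}}{\operatorname{diam}(Y)},
$$

where the weights $w_j>0$ do not depend on $t$. Subtracting a common constant, we may assume $|b_j|\le\varepsilon/2$.

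For complex $t$ with $|\operatorname{Im}t|\le2/\varepsilon$, every term in the denominator has argument in $[-1,1]$. The vector $p(t)$ is therefore analytic in this strip, with $\|p(t)\|_1\le1/\cos1<2$.

In the variable $2t-1$, the strip contains the Bernstein ellipse with parameter $R=1+4/\varepsilon$. A function analytic and bounded by $B$ in that ellipse has $r$-th Chebyshev coefficient at most $2BR^{-r}$ [23, Theorem 8.1]. Applying this to linear functionals gives the same bound in the $\ell_1$ norm. On $[0,1]$, the vector $p$ is thus within $\ell_1$ distance

$$
\sum_{r\ge k}4R^{-r}=\varepsilon R^{1-k}
$$

of a vector of polynomials of degree less than $k$.

Apply Lemma 8 to these polynomials. Replacing $G$ by $F$ in one row then changes the output law by at most $\varepsilon R^{1-k}/2$ in total variation. After $n$ replacements, the output is uniform. Some $k=O(\log N)$ makes the total change at most $1/10$, while $W_1(F,G)\ge1/(4(k+1))$. ∎

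*Proof of part 2.* Constants here depend on $d$ and $\varepsilon$. Fix a smooth nonzero function $b\ge0$ supported in the interior of the cube. For $k\ge1$, set

$$
\phi(x)=k^{-d-1}\,\partial_1^{d+1}\big[b(x)\sin(kx_1)\big].
$$

Then $\int\phi=0$ and $\phi=b(x)\sin(kx_1+(d+1)\pi/2)+O(1/k)$. For a small constant $\eta$, let $F=\nu$ and let $G$ have density $1+\eta\phi$. The test function $k^{-1}\sin(kx_1+(d+1)\pi/2)$ gives $W_1(F,G)\ge c\eta/k$ for all $k$ above some constant $k_0$.

Let $q$ be the noise density. We claim that $|\phi*q|\le Ck^{-d-1}q$ everywhere.

The Fourier transform $\widehat q(w)=(1+\|w\|_2^2/\varepsilon^2)^{-(d+1)/2}$ satisfies $|w_1|^{d+1}\widehat q(w)\le\varepsilon^{d+1}$. Fourier inversion gives $\|\phi*q\|_\infty\le Ck^{-d-1}\|\widehat b\|_1$. This proves the claim on $\|x\|_2\le2\sqrt d$, where $q$ is bounded below. For larger $x$, move the derivatives onto $q$ and use $|\partial_1^{d+1}q|\le Cq$ outside the unit ball.

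Since $F*q\ge e^{-\varepsilon\sqrt d}q$, the claim yields $\chi^2(G*q\,\|\,F*q)\le C\eta^2k^{-2d-2}$. Take $k=k_0N^{1/(2d+2)}$. The Kullback–Leibler divergence of all noisy points from their law under $(F,F)$ is then at most $C\eta^2$. For small $\eta$, Pinsker's inequality and post-processing finish the proof. ∎

### B.4 Biased Swaps

Let $\mu=F-G$ and $A_l=\sum_{v\in V_l}|\int h_{l,v}\,d\mu|$. Let $\varsigma$ be the standard deviation of $\int g\,d\mu$ over the choice of $g$.

**Lemma 9.** *The function (2) is 1-Lipschitz and satisfies $|g|\le1/2$. Moreover,*

$$
\varsigma\ge c_d\,2^{-Ld/2}\sum_{l=0}^L2^{-l}A_l,\qquad
W_1(F,G)\le2\sqrt d\,\Big(2^{-L}+\sum_{l=0}^L2^{-l}A_l\Big).
$$

*Proof.* The hats at level $l$ are nonnegative and sum to one on the cube. A combination with coefficients in $[-1,1]$ is bounded by one and has partial derivatives bounded by $2^{l+1}$. The first claims follow from $\sum_{j\ge0}2^{-j/4}<7$.

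Independence of the coefficients, $|V_l|\le2^{(l+1)d}$, and two uses of Cauchy–Schwarz give

$$
\varsigma^2\ge c\,2^{-Ld}\sum_l2^{(L-l)(d-1/2)}(2^{-l}A_l)^2
\ge c'\,2^{-Ld}\Big(\sum_l2^{-l}A_l\Big)^2.
$$

For the last claim, let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Its interpolant $\psi_l=\sum_v\psi(v)h_{l,v}$ satisfies $\|\psi-\psi_l\|_\infty\le\sqrt d\,2^{-l}$. The spans of the hats are nested. Thus, with $\psi_{-1}=0$, the difference $\psi_l-\psi_{l-1}$ is a combination of level-$l$ hats with coefficients at most $2\sqrt d\,2^{-l}$ in absolute value. Integrate the telescoping sum and the remainder $\psi-\psi_L$ against $\mu$. ∎

*Proof of Theorem 4.*

**Privacy and cost.** Condition on $g$ and on the matching after Step 2. Each coin has outcome probabilities in $[1/4,3/4]$, so their logarithms are $\varepsilon_1$-Lipschitz in either holder's point. Each observation enters at most one coin. Step 3 is therefore $\varepsilon_1D$-private, and composition gives the stated budget. Steps 2 and 3 commute with relabeling the rows, which gives symmetry.

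Every rank moves by at most $\sqrt d/K$. If $x_\circ$ is the center of the cube, then

$$
\operatorname{cost}(\widehat\sigma)-\operatorname{cost}(\sigma_0)
=2\sum_i\langle x_i-x_\circ,\;y_{\sigma_0(i)}-y_{\widehat\sigma(i)}\rangle\le\frac{Nd}K.
$$

**Conditional mean.** Condition on $X,\sigma_0,g$, and write $\overline S$ for the conditional mean of $S$. Take $N$ large enough that every $n_A\ge2$. Let $I_A$ be the rows assigned to block $A$, and let $\bar g_A$ be the mean of $g(x_i)$ over $I_A$. Put $s_j=1,-1,0$ for upper, lower, and unpaired grid points, respectively.

After the shuffle, a row lies in a specified pair of its block with probability $2/n_A$. Its partner is then uniform among the other rows of $I_A$. Hence, for $i\in I_A$ and $y_j\in A$,

$$
\Pr[\widehat\sigma(i)=j\mid X,\sigma_0,g]=\frac1{n_A}+\frac{\varepsilon_1s_j\,(g(x_i)-\bar g_A)}{2(n_A-1)}.
$$

It follows that $\overline S=\sum_A(m_A\Phi_A+\varepsilon_1t_A\Psi_A)$, where

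$$
\begin{aligned}
m_A&=\sum_{i\in I_A}c_i,&
t_A&=\sum_{i\in I_A}c_i\,(g(x_i)-\bar g_A),\\
\Phi_A&=\frac1{n_A}\sum_{y_j\in A}\Phi(y_j),&
\Psi_A&=\frac1{2(n_A-1)}\sum_{y_j\in A}s_j\Phi(y_j).
\end{aligned}
$$

Let $\nu_A^\pm$ be the uniform laws on the upper and lower halves of $A$. As $N\to\infty$,

$$
\Phi_A\to\tfrac12\int\Phi\,d(\nu_A^++\nu_A^-),\qquad
\Psi_A\to\tfrac14\int\Phi\,d(\nu_A^+-\nu_A^-).
$$

These signed measures are linearly independent. By the second property of $\Phi$, the limit of the linear map $(m,t)\mapsto\sum_A(m_A\Phi_A+t_A\Psi_A)$ is injective on the finite-dimensional space $\{\sum_Am_A=0\}$. Our coefficients lie in this space because $\sum_ic_i=0$. Consequently there is $\kappa=\kappa(d,K)>0$ such that, for $N\ge N_0$,

$$
\|\overline S\|\ge\kappa\sum_A\big(|m_A|+\varepsilon_1|t_A|\big)\ge\kappa\varepsilon_1\Big|\sum_ic_ig(x_i)\Big|.\tag{3}
$$

The last step uses $\sum_ic_ig(x_i)=\sum_A(t_A+\bar g_Am_A)$ and $\varepsilon_1|\bar g_A|\le1$.

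**Conditional variance.** Implement each coin by an independent uniform variable attached to its pair. Reveal the shuffled holders one grid point at a time, and then reveal these variables. Any two outcomes of one reveal can be coupled so that the completed shuffles differ by at most a transposition. The final ranks then differ in at most four rows.

Since $\|\Phi(y)-\Phi(y')\|^2\le2\sqrt d$, each increment of the Doob martingale of $S$ has squared norm at most $32\sqrt d/N$. There are at most $2N$ increments, so

$$
\mathbb E\|S-\overline S\|^2\le64\sqrt d.\tag{4}
$$

**Power.** Given $g$, the sum $\sum_ic_ig(x_i)$ has mean $\frac{\sqrt N}2\int g\,d\mu$ and variance at most $1/4$. Together with (1), (3), and (4), this shows that acceptance implies

$$
\varepsilon_1\sqrt N\,\Big|\int g\,d\mu\Big|\le Z
$$

for a random variable $Z$ with $\mathbb EZ^2\le C(d,K,\alpha)$.

The variable $\int g\,d\mu$ is a sum of independent uniform variables, so it is log-concave. A log-concave density on the line is bounded by the reciprocal of its standard deviation [22, Lemma 5.5]. For every $t>0$,

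$$
\Pr[\text{accept}]\le\frac{2t}{\varepsilon_1\sqrt N\,\varsigma}+\frac C{t^2}.
$$

Choosing $t=(\varepsilon_1\sqrt N\varsigma)^{1/3}$ gives

$$
\Pr[\text{accept}]\le C\,(\varepsilon_1\sqrt N\,\varsigma)^{-2/3}.\tag{5}
$$

Write $\rho=\rho_{N,\varepsilon_1}$. If $W_1(F,G)<4\sqrt d\,\rho$, the theorem holds by enlarging $C$. Otherwise $\rho<1$, so $\varepsilon_1\sqrt N=\rho^{-1-d/2}$ and $\rho/2\le2^{-L}\le\rho$. Lemma 9 gives $\varsigma\ge c\rho^{d/2}W_1(F,G)$. Substituting into (5) completes the proof. ∎

### B.5 The Lower Bound

We first analyze a discrete experiment with independent labels. Record $i$ has a cell $z_i\in[m]$, a sign $u_i\in\{\pm1\}$, and a label $\lambda_i\in\{\pm1\}$. A randomized map sees $(z,u)$ and returns an element $O$ of a finite set. The analyst sees $(O,\lambda)$.

Under the null, $z,u,\lambda$ are independent and uniform. Under the alternative, $z$, $\lambda$, and a hidden vector $\omega\in\{\pm1\}^m$ are independent and uniform. Given these, the signs are independent with means $\eta\lambda_i\omega_{z_i}$. Let $P_0$ and $P_1$ be the two laws of $(O,\lambda)$.

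**Lemma 10.** *Suppose that changing one sign changes every output probability by a factor of at most $e^\delta$, and changing one cell changes it by a factor of at most $\Lambda\ge1$. If $\theta\in(0,1]$ and $N\theta\delta^2\le m$, then*

$$
\chi^2(P_1\|P_0)\le\sum_{r\ge1}\left(\frac{2e^2\Lambda\eta^4}{\theta^2}\right)^r.
$$

*Proof.* Expectations over the records and output are under the null. For $B\subseteq[N]$, write $u_B=\prod_{i\in B}u_i$, and define $\lambda_B$ likewise. Let $E_B$ be the event that every cell contains an even number of records from $B$. The likelihood ratio of $(z,u,\lambda)$ is

$$
\mathbb E_\omega\prod_i(1+\eta\lambda_i\omega_{z_i}u_i)=\sum_B\eta^{|B|}\lambda_Bu_B\mathbf 1_{E_B}.
$$

The labels are independent of $(z,u,O)$. Conditioning on $(O,\lambda)$ and applying Parseval's identity in $\lambda$ gives

$$
\chi^2(P_1\|P_0)=\sum_{r\ge1}\eta^{4r}\sum_{|B|=2r}\mathbb E\Big[\mathbb E[u_B\mathbf 1_{E_B}\mid O]^2\Big].
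$$

By Cauchy–Schwarz,

$$
\mathbb E[u_B\mathbf 1_{E_B}\mid O]^2\le\Pr[E_B\mid O]\;\mathbb E\big[\mathbf 1_{E_B}\,\mathbb E[u_B\mid z,O]^2\,\big|\,O\big].
$$

**Hidden cells.** Given $O$, $u$, and all other cells, $z_i$ takes any specified value with probability at most $\Lambda/m$. If $|B|=2r$ and $E_B$ holds, then $B$ splits into $r$ pairs that each share a cell. A fixed pairing has conditional probability at most $(\Lambda/m)^r$, and there are at most $2^rr!$ pairings. Therefore

$$
\chi^2(P_1\|P_0)\le\sum_{r\ge1}\eta^{4r}\min\Big\{1,\;r!\Big(\frac{2\Lambda}m\Big)^r\Big\}\,w_r,\tag{6}
$$

where

$$
w_r=\sum_{|B|=2r}\mathbb E\big[\mathbf 1_{E_B}\,\mathbb E[u_B\mid z,O]^2\big].
$$

**Hidden signs.** Given $z$, $O$, and all other signs, the mean of $u_i$ has absolute value at most $\tanh(\delta/2)\le\delta/2$. Let $f$ be any law on $\{\pm1\}^p$ whose coordinates satisfy this conditional bound, and let $v,v'$ be independent draws from $f$. Then

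$$
\sum_{B\subseteq[p]}\theta^{|B|}(\mathbb E_fv_B)^2=\mathbb E\prod_{i=1}^p(1+\theta v_iv_i')\le(1+\theta\delta^2/4)^p.\tag{7}
$$

Indeed, the factors are nonnegative, and each can be removed in turn by conditioning on all other coordinates.

Now fix $(z,O)$ and let $u,u'$ be independent draws from the conditional law of the signs. Let $I_c$ be the records in cell $c$. For $t\in[0,1]$, put

$$
\begin{aligned}
Z_c&=\sum_{B\subseteq I_c,\ |B|\text{ even}}(t\theta)^{|B|}u_Bu'_B\\
&=\frac12\prod_{i\in I_c}(1+t\theta u_iu_i')+\frac12\prod_{i\in I_c}(1-t\theta u_iu_i')\ \ge0.
\end{aligned}
$$

Condition further on both copies of the signs outside $I_c$. The two copies inside $I_c$ remain independent, and each of their laws satisfies (7). Every nonempty set in the sum has at least two elements. By Cauchy–Schwarz, the conditional mean of $Z_c$ is therefore at most $1+t^2(1+\theta\delta^2/4)^{|I_c|}$.

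Removing the nonnegative factors $Z_c$ one at a time, and then averaging over $(z,O)$, gives

$$
\begin{aligned}
\sum_{r\ge0}(t\theta)^{2r}w_r=\mathbb E\prod_cZ_c
&\le\mathbb E\prod_c\Big(1+t^2(1+\theta\delta^2/4)^{|I_c|}\Big)\\
&=\sum_{\mathcal C\subseteq[m]}t^{2|\mathcal C|}\Big(1+\frac{|\mathcal C|\,\theta\delta^2}{4m}\Big)^N\\
&\le(1+e^{1/4}t^2)^m\le e^{2mt^2}.
\end{aligned}
$$

The equality in the second line holds because the number of records in the cells of $\mathcal C$ is binomial.

**Combining the bounds.** For $r\le m$, choosing $t^2=r/m$ gives $\theta^{2r}w_r\le(e^2m/r)^r$. For $r>m$, choosing $t=1$ gives $\theta^{2r}w_r\le e^{2r}$. Since $r!\le r^r$, in both cases the $r$-th term of (6) is at most $(2e^2\Lambda\eta^4/\theta^2)^r$. ∎

*Proof of Theorem 5.* We include a parameter $s\in[0,1]$ for use in Proposition 6. The theorem is the case $s=0$. Set

$$
k=\big\lceil(N\varepsilon^2)^{1/(2s+d+2)}\big\rceil,\qquad m=k^d,\qquad\delta=\frac\varepsilon{2k},
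$$

$$
\Lambda=e^{\varepsilon\sqrt d},\qquad\theta=k^{-2s},\qquad\eta=\frac{k^{-s}}{30\Lambda^{1/4}}.
$$

Then $N\theta\delta^2\le m$, and the series in Lemma 10 is less than $10^{-4}$.

**The alternatives.** Divide the cube into $m$ cells of side $1/k$. Bisect each along the first coordinate, and give its halves the signs $\pm1$. For $x$ in a half-cell, let $\beta(x)\in[0,1]$ be $4k$ times its distance to the boundary of that half-cell. If $x$ lies in the half of cell $z$ with sign $u$, put $\psi_\omega(x)=\omega_zu\,\beta(x)$. This function is $4k$-Lipschitz and has mean zero.

Let $F_\omega,G_\omega$ have densities $1\pm\eta\psi_\omega$. Then

$$
W_1(F_\omega,G_\omega)\ge\frac{\eta}{2k}\int\beta^2\,d\nu,\qquad
\|F_\omega-G_\omega\|_1=2\eta\int\beta\,d\nu.\tag{8}
$$

By scaling, both integrals are positive constants depending only on $d$. For $s=0$ we have $k\le2/\rho_{N,\varepsilon}$, so (8) gives the required separation.

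**Embedding the discrete experiment.** Convert each $(z_i,u_i)$ to a point $x_i$ as follows. Draw a uniform position relative to a half-cell, and let $\beta$ be the value at that position. Reverse the sign with probability $(1-\beta)/2$. Place $x_i$ at that position in the resulting half of cell $z_i$.

Under the null, the points are independent and uniform. Under the alternative, given $\omega$ and $\lambda$, they are independent, with law $F_\omega$ when $\lambda_i=1$ and $G_\omega$ otherwise.

With the auxiliary randomness fixed, changing $u_i$ moves $x_i$ by $1/(2k)$, and changing $z_i$ moves it by at most $\sqrt d$. Thus $O=M(X)$ satisfies the hypotheses of Lemma 10, and $P_0,P_1$ are within total variation distance $1/200$.

**Balancing the cohorts.** We turn the given test into a test of $P_0$ against $P_1$. Let $J=|\sum_i\lambda_i|/2$, and reverse $J$ uniformly chosen labels of the majority sign. Choose $\tau$ uniformly among the permutations that list the resulting positive rows first. Apply the given test to $O\circ\tau$. By symmetry, this input has the law of $M(X\circ\tau)$.

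Under the null, the rejection probability is at most $\alpha$. Under the alternative, it is therefore at most $\alpha+1/200$.

Under the alternative and given $(\omega,\lambda)$, the dataset $X\circ\tau$ has law $F_\omega^n\otimes G_\omega^n$, except that a uniformly random set of $J$ positions in one cohort is drawn from the other cohort's law. Both chi-square divergences between $F_\omega$ and $G_\omega$ are at most $8\eta^2$. Let $B,B'$ be independent uniform $J$-subsets of $[n]$. The likelihood ratio of the altered law to the unaltered one has second moment at most

$$
\mathbb E(1+8\eta^2)^{|B\cap B'|}\le(1+8\eta^2J/n)^J.
$$

Here we used that a hypergeometric variable is dominated in convex order by the corresponding binomial [11, Theorem 4].

The Kullback–Leibler divergence is thus at most $8\eta^2J^2/n$. Since $\mathbb EJ^2=n/2$, Pinsker's inequality bounds the average total variation distance by $\sqrt2\,\eta<1/20$. The power of the given test against $(F_\omega,G_\omega)$, averaged over $\omega$, is consequently less than $\alpha+1/10$. Some $\omega$ attains this bound. ∎

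### B.6 Smooth Densities

*Proof of Proposition 6.* For the lower bound, use the preceding construction with the given $s$. The difference $\phi=2\eta\psi_\omega$ satisfies

$$
|\phi(x)-\phi(x')|\le8\eta\min\{1,\,k\|x-x'\|_2\}\le\|x-x'\|_2^s.
$$

By (8), $\|\phi\|_1\ge c_d\,e^{-\varepsilon\sqrt d/4}\rho^{(s)}_{N,\varepsilon}$.

For the upper bound, note that privacy, the cost bound, and (5) hold for every choice of $L$. On the support of $h_{L,v}$, the function $\phi$ differs from its $h_{L,v}$-weighted mean by at most $(2\sqrt d\,2^{-L})^s$. Summing over the hats gives

$$
\|\phi\|_1\le A_L+2\sqrt d\,2^{-Ls}.
$$

We may assume $\|\phi\|_1\ge4\sqrt d\,\rho^{(s)}_{N,\varepsilon_1}$, since otherwise the claim holds by enlarging $C$. Then $N\varepsilon_1^2>1$ and $A_L\ge\|\phi\|_1/2$. Lemma 9 gives

$$
\varepsilon_1\sqrt N\,\varsigma\ge c\,\varepsilon_1\sqrt N\,2^{-L(1+d/2)}\|\phi\|_1\ge\frac{c'\,\|\phi\|_1}{\rho^{(s)}_{N,\varepsilon_1}}.
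$$

The result follows from (5). ∎
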